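\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\setlist{nosep}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Oav}{\Omega^{\mathrm{av}}}
\newcommand{\Omed}{\Omega^{\mathrm{med}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
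\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bfseries\sffamily Decentralized Resource Allocation in a Number of Rounds
Independent of the Network Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many rounds of neighbor-to-neighbor communication are needed to solve a
convex resource allocation problem with a conic coupling constraint. In the worst case
this number grows with the network. We show that the growth disappears when the agents'
optimal trades are incoherent, as happens whenever an arbitrary instance is placed on the
nodes in random order. Dual consensus ADMM then attains an expected error per agent of
$O(1/\sqrt{k})$ in $k$ rounds on every connected graph, with no global information about
the graph and with a constant independent of it. No algorithm has a better guarantee of
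this kind. On a given graph the rate of the method is governed by effective resistances,
and on vertex-transitive graphs it is uniformly $O(1/k)$ exactly under a transience
condition. For every connected graph we determine, up to a factor $O(\log k)$, the best
error that any span method can guarantee on incoherent instances, and show that a
weighted dual consensus ADMM attains it. On periodic grids the optimal errors are of
exact order $k^{-1/2}$, $\sqrt{\log k}/k$ and $1/k$ in dimensions one, two and at least
three.
\end{abstract}

\section{Introduction}

Decentralized methods are intended for networks that are too large to be coordinated
centrally. Some of them can be run by agents who know nothing about the network beyond
their own neighbors. An example is the dual consensus alternating direction method of
multipliers (ADMM) of Banjac, Rey, Goulart and Lygeros \cite{Banjac}, which handles conic
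coupling constraints and nonsmooth costs.

The guarantees available for such methods are less local than the methods themselves.
They depend on the spectral gap or the diameter of the graph. They therefore deteriorate
as the network grows, and an agent cannot use them to decide when to stop. This is
unavoidable if all producers of a resource are at one end of the network and all
consumers at the other. We ask what happens when they are intermixed. It turns out that
the size of the network then plays no role, and that the rate is set by its geometry at
distances up to the number of rounds.

\subsection*{Problem description}

Let $\cG=(\cN,\cE)$ be a graph with $N\ge2$ nodes. The agent at node $i$ holds a function
$f_i:\R^{n_i}\to\R\cup\{+\infty\}$, a matrix $A_i\in\R^{m\times n_i}$ and a vector
$b_i\in\R^m$. All agents know $\cK\subseteq\R^m$, and together they wish to solve
\begin{equation}\label{eqn:main}
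  \text{minimize}\quad F(x)\eqdef\sum_{i\in\cN}f_i(x_i)
  \qquad\text{subject to}\quad \sum_{i\in\cN}(A_ix_i-b_i)\in\cK.
  \tag{$\mathcal{P}$}
\end{equation}

\begin{assumption}\label{ass:problem}~
\begin{enumerate}[label=(\roman*)]
\item Each $f_i$ is closed, proper and convex, and $\cK$ is a nonempty closed convex cone.
\item There is a primal-dual solution, that is, a feasible $x^\star$ with finite cost
$F^\star$ and a vector $y^\star\in\cK^\circ$ such that
$F(x)+\ip{y^\star}{\sum_i(A_ix_i-b_i)}\ge F^\star$ for all $x$.
\item The functions $x_i\mapsto f_i(x_i)+\gamma\dist_\cK^2(A_ix_i+r)$ attain their minima
for all $\gamma>0$ and $r\in\R^m$.
\item $\cG$ is undirected and connected.
\end{enumerate}
\end{assumption}

This is the setting of \cite{Banjac}, with solvability of the local subproblems made
explicit. We do not assume smoothness, strong convexity, Lipschitz continuity or bounded
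domains.

The \emph{optimal trade} of agent $i$ is the deviation of its optimal use of resources
from the average,
\[
  \xi_i\eqdef(A_ix_i^\star-b_i)-\frac1N\sum_{j\in\cN}(A_jx_j^\star-b_j).
\]
The problem data may be random. Throughout, $\sigma$ and $R$ are positive numbers.

\begin{assumption}[Incoherence]\label{ass:incoherent}
The primal-dual solution can be chosen so that $\norm{y^\star}\le R$ and
\[
  \E\,\Big\lVert\sum_{i\in\cN}\alpha_i\xi_i\Big\rVert^2\le\sigma^2\sum_{i\in\cN}\alpha_i^2
  \qquad\text{for all }\alpha\in\R^N.
\]
\end{assumption}

The main example puts no further condition on the optimization problem. Take any instance
with $\norm{y^\star}\le R$ and $\sum_i\norm{\xi_i}^2\le(N-1)\sigma^2$, and assign its
agents to the nodes by a uniformly random permutation. We call the result a \emph{randomly
placed instance}. By symmetry and $\sum_i\xi_i=0$, the matrix with entries
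$\E\ip{\xi_i}{\xi_j}$ equals $\frac{1}{N-1}\sum_i\norm{\xi_i}^2$ times $I-\one\one^T/N$,
so Assumption~\ref{ass:incoherent} holds. Independent and identically distributed agents
reduce to this case by conditioning on their unordered data.

We measure the error per agent by
\[
  \err(x)\eqdef\frac1N\Big[F(x)-F^\star+2R\,\dist_\cK\Big(\sum_{i\in\cN}(A_ix_i-b_i)\Big)\Big].
\]
Assumption~\ref{ass:problem}(ii) gives
$F(x)-F^\star\ge-R\dist_\cK(\sum_i(A_ix_i-b_i))$. Hence $\err(x)$ bounds both
$|F(x)-F^\star|/N$ and $R$ times the constraint violation per agent.

\subsection*{Related work}

Consensus ADMM \cite{Mateos} was applied to the dual of \ref{eqn:main} in \cite{Chang}
for $\cK=\{0\}$, and in \cite{Banjac} for general cones, where convergence is studied
without a rate. Ergodic $O(1/k)$ bounds are known for ADMM \cite{He}, for its
decentralized versions \cite{Makhdoumi}, and for primal-dual methods with conic coupling
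\cite{Aybat}. For nonsmooth consensus problems the worst-case optimal number of rounds is
of order $\sqrt\chi/\varepsilon$, where $\chi$ is the condition number of the graph
Laplacian \cite{Scaman}; see also \cite{Lan}. The same factor appears in recent bounds for
coupled constraints \cite{Yarmoshik24,Yarmoshik26}. On a $\nu$-dimensional grid,
$\sqrt\chi$ is of order $N^{1/\nu}$.

It is known in other settings that the spectral gap can be pessimistic. For linear
averaging with random inputs, performance is described by effective resistances and by
the dimension of the network \cite{Bamieh,Lovisari}, and accelerated gossip has rates that
depend on the spectral dimension \cite{Berthier}. Related observations for stochastic
gradient methods appear in \cite{Neglia,Vogels}. The work closest to our upper bound is
\cite{Wang}, which bounds the statistical error of Laplacian-regularized learning by the
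trace of a resolvent of the Laplacian, for Lipschitz losses and independent samples. A
trace of this kind also appears below. Here it arises from the iterations of ADMM on the
unregularized problem, and controls primal cost and feasibility without a Lipschitz or
independence assumption.

We use the span model of \cite{Arjevani,Scaman} for most lower bounds. The hard instances
in those papers pass information back and forth between two groups of agents.
Lemma~\ref{lem:hard} extends this idea by turning any random transport problem on the
graph into a hard instance. We can then use the matching theorem of Ajtai, Koml\'os and
Tusn\'ady \cite{AKT}, and multiscale arguments modeled on the Dudley and Sudakov bounds
\cite{Talagrand}.

\subsection*{Notation}

We write $\Pi_\cK$ and $\dist_\cK$ for the Euclidean projection onto and distance to
$\cK$, and $\cK^\circ$ for the polar cone. Node $i$ has neighbor set $\cN_i$ and degree
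$d_i$, and each edge is counted once in $\cE$. The graph distance is $\delta(i,j)$, and
$B(i,r)\eqdef\{j\mid\delta(i,j)\le r\}$. Diameters of sets of nodes are measured with
$\delta$. The unit vectors of $\R^N$ are $e_i$, the indicator of a set or event $C$ is
$\one_C$, and $P\eqdef I-\one\one^T/N$. A matrix $M\in\R^{N\times N}$ acts blockwise on
$z=(z_i)_{i\in\cN}$, and for $M\succeq0$ we put
$\norm{z}_M^2\eqdef\sum_{i,j}M_{ij}\ip{z_i}{z_j}$.

\section{Dual consensus ADMM on large networks}

Give each edge a weight $c_{ij}=c_{ji}>0$, normalized so that the weights sum to $N$. Let
$D$ be the diagonal matrix with entries $D_i\eqdef\sum_{j\in\cN_i}c_{ij}$, and let $L$ be
the weighted Laplacian, $(Lz)_i=\sum_{j\in\cN_i}c_{ij}(z_i-z_j)$. With the \emph{uniform
weights} $c_{ij}=N/|\cE|$, Alg.~\ref{alg:admm} produces the iterates of the aggregate
variant in \cite{Banjac}, started at zero. We also use the \emph{degree weights}
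$c_{ij}=1/d_i+1/d_j$, which two neighbors can compute on their own. The two choices
coincide on regular graphs.

\begin{algorithm}[ht]
\caption{Weighted dual consensus ADMM for \ref{eqn:main}, as run by node $i$.}
\label{alg:admm}
\begin{algorithmic}[1]
\State \textbf{given} a penalty $\rho>0$ and a number of rounds $k\ge1$
\State Set $y_i^0=0$ and $p_i^0=0$
\For{$t=0,\dots,k-1$}
  \State Send $y_i^t$ to the neighbors and receive their values
  \State $p_i^{t+1}\gets p_i^t+\rho\sum_{j\in\cN_i}c_{ij}(y_i^t-y_j^t)$
  \State $r_i^{t+1}\gets\rho\sum_{j\in\cN_i}c_{ij}(y_i^t+y_j^t)-b_i-p_i^{t+1}$
  \State $x_i^{t+1}\in\argmin_{x_i}\big\{f_i(x_i)+\frac1{4\rho D_i}\dist_\cK^2(A_ix_i+r_i^{t+1})\big\}$
  \State $y_i^{t+1}\gets\frac1{2\rho D_i}\Pi_{\cK^\circ}(A_ix_i^{t+1}+r_i^{t+1})$
\EndFor
\State \textbf{return} $\bar x_i^k\eqdef\frac1k\sum_{t=1}^kx_i^t$
\end{algorithmic}
\end{algorithm}

\subsection{Rate of convergence}

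Regard the weights as conductances, and connect each node $i$ to a common ground through a
conductance $D_i/k^2$. The effective resistance between $i$ and $j$ is then
\[
  \Omega_k(i,j)\eqdef\norm{e_i-e_j}_{H^{-1}}^2,\qquad H\eqdef L+D/k^2.
\]
Up to normalization, $H^{-1}$ is the Green function of the weighted random walk killed
after about $k^2$ steps. Let $\Oav_k$ be the mean of $\Omega_k(i,j)$ over all $N^2$ ordered
pairs, so that
\begin{equation}\label{eqn:trace}
  \Oav_k=\frac2N\tr(PH^{-1})=\frac2N\sum_{i\in\cN}\norm{Pe_i}_{H^{-1}}^2.
\end{equation}
Let $\Omed_k$ be the median, defined as the largest $\omega$ such that
$\Omega_k(i,j)\ge\omega$ for at least half of the ordered pairs. Our first result is proved
in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:problem} and~\ref{ass:incoherent}, for any weights and all
$\rho>0$ and $k\ge1$,
\begin{equation}\label{eqn:upper}
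  \E\err(\bar x^k)\le\frac1k\Big(24\rho R^2+\frac{\sigma^2\Oav_k}{\rho}\Big).
\end{equation}
In particular:
\begin{enumerate}[label=(\roman*)]
\item The penalty $\rho=\sigma\sqrt{\Oav_k}/(5R)$ gives
$\E\err(\bar x^k)\le10\sigma R\sqrt{\Oav_k}/k$.
\item The degree weights and $\rho=\sigma\sqrt k/R$ give
$\E\err(\bar x^k)\le88\sigma R/\sqrt k$ on every connected graph.
\end{enumerate}
\end{theorem}

Part (ii) provides a termination rule that uses no information about the graph:
$\lceil(88\sigma R/\varepsilon)^2\rceil$ rounds suffice for expected error $\varepsilon$.
If $\sigma/R$ is unknown, any fixed positive multiple of $\sqrt k$ as the penalty still
gives $O(1/\sqrt k)$ uniformly over all graphs.

Both terms in \eqref{eqn:upper} reflect the actual behavior of the method, as we show in
Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
For every connected graph, any weights and all $\rho>0$ and $k\ge1$, there is a randomly
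placed instance on which, for every placement,
\[
  \err(\bar x^k)\ge\frac1k\max\Big\{4\rho R^2,\ \frac{\sigma^2\Omed_k}{6400\rho}\Big\}
  \ge\frac{\sigma R\sqrt{\Omed_k}}{40k}.
\]
\end{theorem}

As $k\to\infty$, $\Omega_k(i,j)$ increases to the ordinary effective resistance
$\Omega_\infty(i,j)$, and $2N\Omega_\infty(i,j)$ is the commute time of the random walk
\cite[Ch.~2]{LyonsPeres}. We call a family of graphs \emph{uniformly transient} if
$\Oav_\infty$ is bounded over the family, that is, if mean commute times are $O(N)$.

\begin{corollary}\label{cor:polya}
On a uniformly transient family, Alg.~\ref{alg:admm} with any fixed $\rho>0$ has expected
error $O(1/k)$, uniformly over the family and over randomly placed instances with given
$\sigma$ and $R$. For vertex-transitive graphs with uniform weights, uniform transience is
also necessary for this, even if $\rho$ may depend on the graph and on $k$.
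\end{corollary}

\subsection{Optimality}

We next compare Alg.~\ref{alg:admm} with other methods. In a \emph{span method}, node $i$
maintains a subspace $S_i\subseteq\R^m$, initially spanned by $b_i$. It may perform the
following local operations any finite number of times before, between and after the rounds.
\begin{enumerate}[label=(\roman*)]
\item For $r\in S_i$, add $\Pi_\cK(r)$ to $S_i$.
\item For $r\in S_i$ and $\gamma>0$, find a minimizer $x_i$ of
$f_i(x_i)+\gamma\dist_\cK^2(A_ix_i-b_i+r)$, and add $A_ix_i-b_i$ to $S_i$.
\end{enumerate}
A communication round replaces $S_i$ by $S_i+\sum_{j\in\cN_i}S_j$. The output must satisfy
$A_ix_i-b_i\in S_i$. Memory and message size are unlimited, the coefficients may be chosen
adaptively or at random, and the method may know $\cG$, $k$, $\sigma$ and $R$. Both
algorithms of \cite{Banjac}, started at zero, are span methods.

Let $\opt_k(\cG)$ be the infimum, over span methods with $k$ rounds, of the worst expected
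error over instances of any dimension that satisfy Assumptions~\ref{ass:problem}
and~\ref{ass:incoherent}. To describe it, define
\[
  \phi(\ell)\eqdef\frac1N\min\Big\{\sum_{a\ge2}\sqrt{|C_a|}\ \Big|\
  C_1,C_2,\dots\text{ partition $\cN$ into sets of diameter}<\ell\Big\}.
\]
A set of $n$ agents has a net trade of order at most $\sigma\sqrt n$. Thus $\phi(\ell)$
measures the imbalance per agent that can remain after trading over distances below $\ell$.
One cell is omitted because the trades sum to zero. Put
\[
  \Lambda_k\eqdef\max_{j\ge0:\,8^j\le k}8^j\phi(8^j),\qquad
  \Sigma_k\eqdef\sum_{j\ge0:\,8^j\le k}8^j\phi(8^j).
\]
Since $\phi(1)=1-1/N$, both numbers are at least $1/2$. The following result is proved in
Appendix~\ref{app:optimal}.

\begin{theorem}\label{thm:optimal}
For every connected graph and every $k\ge1$,
\[
  \frac{\sigma R\,\Lambda_k}{300\,k}\ \le\ \opt_k(\cG)\ \le\ \frac{500\,\sigma R\,\Sigma_k}{k}
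  \ \le\ \frac{500\,(1+\log_8k)\,\sigma R\,\Lambda_k}{k}.
\]
The upper bound is attained by Alg.~\ref{alg:admm} with weights that depend only on $\cG$
and $k$.
\end{theorem}

The weights in Theorem~\ref{thm:optimal} are designed in advance from the topology, and the
lower bound ranges over all incoherent instances. The two extreme rates, $k^{-1/2}$ and
$1/k$, are already optimal for randomly placed instances, and the first requires no
restriction on the algorithm. We prove this in Appendix~\ref{app:placed}.

\begin{theorem}\label{thm:placed}
Let $\cG$ be connected and $k\ge1$.
\begin{enumerate}[label=(\roman*)]
\item Let $V\eqdef\max_i|B(i,k)|$ and suppose $N\ge2V$. Consider any algorithm whose output
at each node $i$ is a function of the graph, shared randomness and the data in $B(i,k)$.
There is a randomly placed instance with $m=1$ on which its expected error is at least
$\sigma R/(8\sqrt V)$.
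\item There is a randomly placed instance on which every span method with $k$ rounds has
error at least $\sigma R/(7k)$, for every placement.
\end{enumerate}
\end{theorem}

On a long cycle $V=2k+1$. Together with Theorem~\ref{thm:upper}(ii), this shows that
$\Theta((\sigma R/\varepsilon)^2)$ rounds are necessary and sufficient, for small
$\varepsilon$, to reach expected error $\varepsilon$ on all connected networks.

\begin{remark}
Incoherence cannot be replaced by the bound $\sum_i\norm{\xi_i}^2\le(N-1)\sigma^2$ alone.
Let $C$ and $C'$ be opposite quarters of a cycle with $N\ge8k$ nodes, $N$ divisible by four,
and let $\tau$ be a random sign. Lemma~\ref{lem:hard}, applied on $C\cup C'$ with
$\eta=\tau\sigma(\one_C-\one_{C'})$ and $h=\tau k(\one_C-\one_{C'})$, gives an instance that
obeys this bound and on which every span method has error at least $\sigma R/3$.
\end{remark}

\section{Examples}

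Consider first the periodic grid $\mathbf{Z}_n^\nu$, which has $N=n^\nu$ nodes. Here the
logarithmic gap in Theorem~\ref{thm:optimal} can be closed, and no design of weights is
needed. The proof is in Appendix~\ref{app:grid}.

\begin{theorem}\label{thm:grid}
For $2\le k\le n/2$, and up to factors that depend only on $\nu$,
\[
  \opt_k(\mathbf{Z}_n^\nu)\asymp\sigma R\cdot
  \begin{cases}
    k^{-1/2}, & \nu=1,\\
    \sqrt{\log k}\,/\,k, & \nu=2,\\
    1/k, & \nu\ge3.
  \end{cases}
\]
These rates are attained by Alg.~\ref{alg:admm} with uniform weights and with
$\rho R/\sigma$ equal to $\sqrt k$, $\sqrt{\log k}$ and $1$, respectively.
\end{theorem}

In three dimensions, for instance, $O(\sigma R/\varepsilon)$ rounds suffice, whereas bounds
based on the spectral gap carry an additional factor $N^{1/3}$. By
Theorem~\ref{thm:placed}(ii), a span method could gain only a constant factor from
all-to-all communication.

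More generally, suppose that $a_1r^\nu\le|B(i,r)|\le a_2r^\nu$ for all $i$ and
$1\le r\le k$, where $\nu\ge1$ is real, and that $N\ge2a_2k^\nu$. Then
$\phi(\ell)\asymp\ell^{-\nu/2}$ for $\ell\le k$. For the lower bound, every set of diameter
less than $\ell$ has at most $a_2\ell^\nu\le N/2$ nodes. For the upper bound, a maximal set
of nodes at mutual distances at least $\ell/2$ has $O(N/\ell^\nu)$ elements, and we apply the
Cauchy--Schwarz inequality to its Voronoi cells. If $\nu\ne2$, the sum $\Sigma_k$ is
dominated by a geometric series, and Theorem~\ref{thm:optimal} gives
\[
  \opt_k(\cG)\asymp\sigma R\,k^{-\min\{\nu/2,\,1\}},
\]
with factors that depend only on $a_1$, $a_2$ and $\nu$. Quadratic volume growth is thus the
threshold for the centralized rate $1/k$.

\section{Conclusion}

When optimal trades are incoherent, conic resource allocation can be solved to a given
accuracy per agent in a number of rounds that does not depend on the size of the network.
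Dual consensus ADMM achieves this without global information about the graph, and its
graph-independent rate is optimal among all algorithms. With suitable weights it is optimal
among span methods on every connected graph up to a factor $O(\log k)$. The factor is
constant on grids, on uniformly transient families, and under polynomial volume growth of
exponent other than two. We do not know whether it is constant on all graphs.

\appendix

\section{Supporting results}

The first lemma is a form of the usual ergodic estimate for ADMM \cite{He}. It is arranged
so that no optimal flow on the edges appears, since the energy per agent of such a flow can
grow with $N$. Define $Q\eqdef2D-L$, so that $0\preceq Q\preceq2D$, and
\[
  w_i^t\eqdef\Pi_\cK(A_ix_i^t+r_i^t),\qquad
  u_i^t\eqdef A_ix_i^t-b_i-w_i^t,\qquad
  z^t\eqdef\sum_{s=0}^ty^s.
\]

\begin{lemma}\label{lem:energy}
The iterates of Alg.~\ref{alg:admm} satisfy
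\begin{equation}\label{eqn:wave}
  u^t=\rho Q(y^t-y^{t-1})+\rho Lz^t,\qquad
  v^n\eqdef\sum_{t=1}^n\sum_{i\in\cN}u_i^t=2\rho\sum_{i\in\cN}D_iy_i^n.
\end{equation}
Moreover, let $F(x')<\infty$, $w_i'\in\cK$ and $u_i'\eqdef A_ix_i'-b_i-w_i'$. Then for
$1\le n\le k$,
\begin{equation}\label{eqn:energy}
  \sum_{t=1}^n\big(F(x^t)-F(x')\big)+\rho\norm{y^n}_D^2+\frac\rho2\norm{z^n}_L^2\le\ip{z^n}{u'}.
\end{equation}
\end{lemma}

\begin{proof}
We have $p^t=\rho Lz^{t-1}$ and $r^t=\rho Qy^{t-1}-b-p^t$. The Moreau decomposition gives
$2\rho D_iy_i^t=A_ix_i^t+r_i^t-w_i^t$, with $y_i^t\in\cK^\circ$ and $\ip{y_i^t}{w_i^t}=0$.
Hence $u^t=2\rho Dy^t-\rho Qy^{t-1}+\rho Lz^{t-1}$, which is the first identity because
$2D=Q+L$. The second follows from $\one^TL=0$, $\one^TQ=2\one^TD$ and $y^0=0$.

The gradient of $\frac12\dist_\cK^2$ is $\Pi_{\cK^\circ}$, so optimality of $x_i^t$ means that
$-A_i^Ty_i^t\in\partial f_i(x_i^t)$. Since $\ip{y_i^t}{w_i'-w_i^t}\le0$, we obtain
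\begin{equation}\label{eqn:subgradient}
  f_i(x_i^t)-f_i(x_i')\le\ip{y_i^t}{A_i(x_i'-x_i^t)}\le\ip{y_i^t}{u_i'-u_i^t}.
\end{equation}
From \eqref{eqn:wave} and $y^t=z^t-z^{t-1}$,
\[
  \frac2\rho\ip{y^t}{u^t}\ge\norm{y^t}_Q^2-\norm{y^{t-1}}_Q^2
  +\norm{z^t}_L^2-\norm{z^{t-1}}_L^2+\norm{y^t}_L^2.
\]
Sum over $t\le n$, drop the terms $\norm{y^t}_L^2$ with $t<n$, and use $Q+L=2D$. This gives
$\sum_{t\le n}\ip{y^t}{u^t}\ge\rho\norm{y^n}_D^2+\frac\rho2\norm{z^n}_L^2$. Summing
\eqref{eqn:subgradient} over $i$ and $t$ now yields \eqref{eqn:energy}.
\end{proof}

The next lemma uses the classical count of degrees along a shortest path. See
\cite{LyonsGharan} for related bounds on regular graphs, and \cite{David} for random walks
with essentially the same weights.

\begin{lemma}\label{lem:resistance}
With the degree weights, $\Oav_k\le64k$ on every connected graph.
\end{lemma}

\begin{proof}
We have $\norm{Pe_i}_{H^{-1}}^2=\max_{h\ne0}(Ph)_i^2/\norm{h}_H^2$. Since $D\succeq I$, also
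$\norm{h}_H^2\ge\norm{Ph}_L^2+\norm{Ph}^2/k^2$. By \eqref{eqn:trace} it suffices to prove
\begin{equation}\label{eqn:nash}
  \norm{h}_L^2+\norm{h}^2/k^2\ge\frac1{32k}
  \qquad\text{whenever }h_i=1\text{ and }\one^Th=0.
\end{equation}
Let $W\eqdef\{j\mid h_j\ge1/4\}$, and let $i=i_0,\dots,i_n$ be a shortest path from $i$ to the
nonempty set $\{j\mid h_j<1/2\}$. Then $h\ge1/2$ on $B(i,n-1)$.

Each edge at $i_{n-1}$ has weight at least $1/d_{i_{n-1}}$. If at least half of the neighbors
of $i_{n-1}$ lie outside $W$, these edges contribute at least $1/32$ to $\norm{h}_L^2$, and
\eqref{eqn:nash} holds.

Otherwise $d_{i_{n-1}}\le2|W|$. All neighbors of $i_0,\dots,i_{n-2}$ lie in $W$, and a node is
adjacent to at most three nodes of a shortest path. Therefore
\[
  \sum_{s=0}^{n-1}\frac1{c_{i_si_{s+1}}}\le\sum_{s=0}^{n-1}d_{i_s}\le5|W|.
\]
As $h$ drops by more than $1/2$ along the path, the Cauchy--Schwarz inequality gives
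$\norm{h}_L^2\ge1/(20|W|)$. Also $\norm{h}^2\ge|W|/16$. The left side of \eqref{eqn:nash} is
thus at least $2/(\sqrt{320}\,k)\ge1/(32k)$.
\end{proof}

The last lemma builds a hard instance from a random imbalance $\eta$ and a Lipschitz function
$h$. The resources are indexed by the outcomes of the randomness, and $h$ determines the
earliest round in which each node can use each resource.

\begin{lemma}\label{lem:hard}
Let $\eta$ be a square-integrable random vector in $\R^N$ that vanishes outside a fixed
nonempty set $\cN'\subseteq\cN$ and satisfies $\E\eta=0$ and $\sum_i\eta_i=0$. Let
$(h_i)_{i\in\cN'}$ be random variables on the same probability space with $|h_i|\le k$ and
$|h_i-h_j|\le\delta(i,j)$. Then there is a deterministic instance that satisfies
Assumption~\ref{ass:problem}, with $y^\star=0$ and $\ip{\xi_i}{\xi_j}=\E\,\eta_i\eta_j$, on which
the output $x$ of every span method with $k$ rounds obeys
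\[
  \err(x)\ge\frac{2R}{3Nk}\,\E\sum_{i\in\cN'}\eta_ih_i.
\]
\end{lemma}

\begin{proof}
Extend $h$ to all nodes by $i\mapsto\min_{j\in\cN'}(h_j+\delta(i,j))$, clipped to $[-k,k]$. Both
conditions on $h$ are preserved. Let $U$ be uniform on $[-k,2k]$ and independent of $(\eta,h)$.
For $t=0,\dots,k$ define events and random variables by
\[
  E_{i,t}\eqdef\{U\le t+h_i\},\qquad g_{i,t}\eqdef\eta_i\one_{E_{i,t}}.
\]
The variables $\eta_i$ and $g_{i,t}$ span a finite-dimensional subspace of $L^2$, which we
identify isometrically with $\R^m$. Let $\cK=\{0\}$, $A_i=I$ and $b_i=0$. Let $f_i$ be zero on the
polytope
\[
  X_i\eqdef\conv\{g_{i,0},\dots,g_{i,k},\eta_i\}
\]
and $+\infty$ elsewhere. Then $x_i^\star=\eta_i$ and $y^\star=0$ form a primal-dual solution, with
$F^\star=0$ and $\xi_i=\eta_i$.

Let $T_{i,t}$ be the subspace of $\R^m$ formed by the variables that vanish outside $E_{i,t}$.
Multiplication by $\one_{E_{i,t}}$ is a contraction of $L^2$ that fixes $T_{i,t}$. It sends
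$g_{i,s}$ to $g_{i,\min\{s,t\}}$ and $\eta_i$ to $g_{i,t}$, so it maps $X_i$ into itself. The local
subproblem with input $r\in T_{i,t}$ returns the projection $x_i$ of $-r$ onto $X_i$. The point
$x_i\one_{E_{i,t}}\in X_i$ is at least as close to $-r$, so it equals $x_i$ by uniqueness. Hence
local operations do not lead out of $T_{i,t}$. For $j\in\cN_i\cup\{i\}$ we have
$E_{j,t}\subseteq E_{i,t+1}$. By induction, $S_i\subseteq T_{i,t}$ after $t$ rounds and any
subsequent local operations.

If the output has finite error, then $x_i\in X_i\cap T_{i,k}$, and so
$x_i=x_i\one_{E_{i,k}}\in\conv\{g_{i,0},\dots,g_{i,k}\}$. Since $t+h_i\in[-k,2k]$ and $\E\eta_i=0$,
\[
  \E\,g_{i,t}=\E\Big[\eta_i\,\frac{t+h_i+k}{3k}\Big]=\frac{\E\,\eta_ih_i}{3k}
  \qquad\text{for every }t.
\]
The $L^2$ norm of a random variable is at least its mean. Consequently
$\norm{\sum_ix_i}\ge\E\sum_i\eta_ih_i/(3k)$, which proves the claim.
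\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix a realization of the data. Put $Z\eqdef\norm{\xi}_{H^{-1}}^2$ and
$Y\eqdef\max_{1\le n\le k}\norm{y^n}_D$. We apply \eqref{eqn:energy} with $x'=x^\star$ and
$w_i'=\frac1N\sum_j(A_jx_j^\star-b_j)$, which lies in $\cK$ because $\cK$ is a cone. Then $u'=\xi$.
Since $\norm{z^n}_D\le kY$,
\[
  \ip{z^n}{\xi}\le\frac\rho2\norm{z^n}_H^2+\frac Z{2\rho}
  \le\frac\rho2\norm{z^n}_L^2+\frac\rho2Y^2+\frac Z{2\rho}.
\]
Therefore, for all $n\le k$,
\begin{equation}\label{eqn:key}
  \sum_{t=1}^n\big(F(x^t)-F^\star\big)+\rho\norm{y^n}_D^2\le\frac\rho2Y^2+\frac Z{2\rho}.
\end{equation}

We first bound $Y$. Assumption~\ref{ass:problem}(ii) and $\ip{y^\star}{w_i^t}\le0$ show that the sum
in \eqref{eqn:key} is at least $-R\norm{v^n}$. From \eqref{eqn:wave} and $\sum_iD_i=2N$ we get
\begin{equation}\label{eqn:v}
  \norm{v^n}\le2\rho\sqrt{2N}\,\norm{y^n}_D.
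\end{equation}
Choosing $n$ in \eqref{eqn:key} with $\norm{y^n}_D=Y$ gives
\[
  \frac\rho2Y^2\le\frac Z{2\rho}+2\rho R\sqrt{2N}\,Y\le\frac Z{2\rho}+\frac\rho4Y^2+8\rho R^2N,
\]
and hence $\frac\rho2Y^2\le Z/\rho+16\rho R^2N$.

The vector $\sum_i(A_i\bar x_i^k-b_i)-v^k/k=\frac1k\sum_{t,i}w_i^t$ lies in $\cK$. Convexity of $F$,
together with \eqref{eqn:key} and \eqref{eqn:v} for $n=k$, now yields
\begin{align*}
  Nk\err(\bar x^k)
  &\le\sum_{t=1}^k\big(F(x^t)-F^\star\big)+2R\norm{v^k}\\
  &\le\frac{3Z}{2\rho}+16\rho R^2N+\rho\big(4R\sqrt{2N}\,\norm{y^k}_D-\norm{y^k}_D^2\big)
  \le\frac{3Z}{2\rho}+24\rho R^2N.
\end{align*}

Let $\Gamma_{ij}\eqdef\E\ip{\xi_i}{\xi_j}$. Assumption~\ref{ass:incoherent} states that
$\Gamma\preceq\sigma^2I$. Since $\Gamma\one=0$, it follows that $\Gamma=P\Gamma P\preceq\sigma^2P$. By
\eqref{eqn:trace}, $\E Z=\tr(\Gamma H^{-1})\le\sigma^2N\Oav_k/2$, which proves \eqref{eqn:upper}.
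Part (i) follows by substitution, and part (ii) by substitution and Lemma~\ref{lem:resistance}.
\qed

\section{Proofs of Theorem~\ref{thm:sharp} and Corollary~\ref{cor:polya}}\label{app:sharp}

We give one instance for each term of the maximum. Both have $\cK=\{0\}$, $b_i=0$ and scalar
decisions. Permuting the agents changes them at most by a permutation of the resource
coordinates, which does not affect the error. It is therefore enough to treat one placement.

For the first term, let $m=1$, $A_i=1$ and $f_i(x_i)=-Rx_i$. Then $x^\star=0$ and $y^\star=R$ form a
solution with $\xi=0$. Optimality in the subproblem forces $y_i^t=R$ for $t\ge1$. By
\eqref{eqn:wave}, $\sum_i\bar x_i^k=4\rho NR/k$, and so $\err(\bar x^k)=4\rho R^2/k$.

For the second term, write $\omega\eqdef\Omed_k>0$ and $\gamma\eqdef\sigma^2\omega/(400\rho k)$. Let
$m=N$ and $A_i=\sigma Pe_i$, and let $f_i(x_i)=-\gamma x_i$ on $[0,1]$ and $+\infty$ elsewhere. Then
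$x^\star=\one$ and $y^\star=0$ form a solution with $\sum_i\norm{\xi_i}^2=(N-1)\sigma^2$. Inequality
\eqref{eqn:energy} with $x'=0$ and $u'=0$ gives
\[
  \norm{y^n}_D^2+\tfrac12\norm{z^n}_L^2\le\gamma Nk/\rho\qquad\text{for }n\le k.
\]
Let $\bar x$, $\bar u$ and $\bar z$ denote averages over $t=1,\dots,k$. By \eqref{eqn:wave},
$\bar u=\rho Qy^k/k+\rho L\bar z$. Using $H\succeq D/k^2$, $H\succeq L$ and $0\preceq Q\preceq2D$, we
obtain
\begin{equation}\label{eqn:small}
  \norm{\bar u}_{H^{-1}}^2\le\rho^2\big(2\norm{y^k}_D+\norm{\bar z}_L\big)^2
  \le12\rho\gamma Nk<\frac{\sigma^2N\omega}{32}.
\end{equation}

On the other hand, $\bar u_i=\sigma\bar x_iPe_i$. Collecting the $l$-th coordinate of every
$\bar u_i$ gives the vector $\sigma(\bar x_le_l-\bar x/N)$, and $\bar x/N$ is the mean of the vectors
$\bar x_le_l$. Thus
\begin{equation}\label{eqn:pairs}
  \norm{\bar u}_{H^{-1}}^2=\frac{\sigma^2}{2N}\sum_{i,j}\norm{\bar x_ie_i-\bar x_je_j}_{H^{-1}}^2.
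\end{equation}
By the maximum principle, each column of the symmetric matrix $H^{-1}$ is largest on the diagonal.
Hence $h\eqdef H^{-1}(e_i-e_j)$ satisfies $h_i\ge0\ge h_j$, and $h_i-h_j=\norm{h}_H^2=\Omega_k(i,j)$.
For $i\ne j$ it follows that
\[
  \norm{\bar x_ie_i-\bar x_je_j}_{H^{-1}}\ge\frac{\bar x_ih_i-\bar x_jh_j}{\norm{h}_H}
  \ge\min\{\bar x_i,\bar x_j\}\sqrt{\Omega_k(i,j)}.
\]
Suppose that $\bar x_i\ge1/2$ for at least $7N/8$ nodes. Then at least $N^2/4$ ordered pairs have both
$\min\{\bar x_i,\bar x_j\}\ge1/2$ and $\Omega_k(i,j)\ge\omega$. So \eqref{eqn:pairs} is at least
$\sigma^2N\omega/32$, contrary to \eqref{eqn:small}. More than $N/8$ nodes therefore have
$\bar x_i<1/2$, and
\[
  \err(\bar x)\ge\frac\gamma N\sum_{i\in\cN}(1-\bar x_i)\ge\frac\gamma{16}
  =\frac{\sigma^2\omega}{6400\rho k}.
\]
The last inequality of the theorem holds because the maximum of two positive numbers is at least
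their geometric mean.

Sufficiency in Corollary~\ref{cor:polya} follows from \eqref{eqn:upper} and $\Oav_k\le\Oav_\infty$. For
necessity, recall that effective resistance is a metric \cite[Ch.~2]{LyonsPeres}. On a
vertex-transitive graph, every closed ball of radius $\Omed_k$ in the metric $\Omega_k$ contains more
than $N/2$ nodes. Any two such balls intersect, so $\Oav_k\le2\Omed_k$. By Theorem~\ref{thm:sharp}, a
uniform error bound $C/k$ implies $\Oav_k\le2(40C/(\sigma R))^2$. Letting $k\to\infty$ completes the
proof.
\qed

\section{Proof of Theorem~\ref{thm:optimal}}\label{app:optimal}

\subsection{Upper bound}

By Theorem~\ref{thm:upper}(i), it suffices to find weights with $\sqrt{\Oav_k}\le50\Sigma_k$. Let
$J\eqdef\lfloor\log_8k\rfloor$ and $\psi(n)\eqdef\sqrt{\min\{n,N-n\}}$. The function $\psi$ is concave on
$[0,N]$. We abbreviate $\psi_C\eqdef\psi(|C|)$.

We first construct successively coarser partitions $\cQ_0,\dots,\cQ_J$ such that the cells of $\cQ_j$
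have diameter at most $2\cdot8^j$ and
\begin{equation}\label{eqn:nested}
  \sum_{C\in\cQ_j}\psi_C\le2N\phi(8^j).
\end{equation}
Let $\cQ_0$ consist of the singletons. Given $\cQ_{j-1}$, take a partition $C_1,C_2,\dots$ that attains
$\phi(8^j)$. Since $\psi_{C_1}\le\sqrt{N-|C_1|}\le\sum_{a\ge2}\sqrt{|C_a|}$, we have
$\sum_a\psi_{C_a}\le2N\phi(8^j)$. Choose a uniformly random member of each cell of $\cQ_{j-1}$, and let
$C_a'$ be the union of the cells whose chosen member lies in $C_a$. Then $\E|C_a'|=|C_a|$. By Jensen's
inequality, some choice satisfies $\sum_a\psi_{C_a'}\le\sum_a\psi_{C_a}$. Let $\cQ_j$ consist of the
nonempty sets $C_a'$ for this choice. Their diameters are at most $8^j+4\cdot8^{j-1}\le2\cdot8^j$.

Treat cells on different levels as distinct, and pick a node $o(C)$ in each cell $C$. For $C\in\cQ_j$
with $j<J$, let $C^+$ be the cell of $\cQ_{j+1}$ that contains $C$. Let $\pi_C$ be a shortest path from
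$o(C)$ to $o(C^+)$; it has $|\pi_C|\le16\cdot8^j$ edges. Define unnormalized weights $\tilde c$ by
starting from the degree weights and making two kinds of additions.
\begin{enumerate}[label=(\roman*)]
\item For each cell $C$ below level $J$, add $\psi_C$ to every edge of $\pi_C$.
\item For each $C\in\cQ_J$, add $k\psi_C$ to one edge incident to $o(C)$.
\end{enumerate}
By \eqref{eqn:nested}, $k<8^{J+1}$ and $\Sigma_k\ge1/2$, the total weight is
\[
  W\eqdef N+\sum_{j<J}\sum_{C\in\cQ_j}|\pi_C|\psi_C+k\sum_{C\in\cQ_J}\psi_C
  \le N+32N\Sigma_k\le34N\Sigma_k.
\]

Let $\tilde H$ be the matrix $H$ formed from $\tilde c$. Put $\zeta_i\eqdef Pe_i$ and
$\zeta_C\eqdef\sum_{i\in C}\zeta_i$. Then $\norm{\zeta_C}^2=|C|(1-|C|/N)\le\psi_C^2$. For any $z=(z_i)$
with $z_i\in\R^N$, telescoping gives
\begin{align*}
  \ip z\zeta
  &=\sum_{j<J}\sum_{C\in\cQ_j}\ip{z_{o(C)}-z_{o(C^+)}}{\zeta_C}+\sum_{C\in\cQ_J}\ip{z_{o(C)}}{\zeta_C}\\
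  &\le\sum_{j<J}\sum_{C\in\cQ_j}\sum_{\{i,l\}\in\pi_C}\psi_C\norm{z_i-z_l}
  +\sum_{C\in\cQ_J}k\psi_C\,\frac{\norm{z_{o(C)}}}k
  \le\sqrt W\,\norm z_{\tilde H}.
\end{align*}
The last step is the Cauchy--Schwarz inequality. It uses that the nodes $o(C)$ with $C\in\cQ_J$ are
distinct and have weighted degrees at least $k\psi_C$. Hence
$\tr(P\tilde H^{-1})=\norm\zeta_{\tilde H^{-1}}^2\le W$. For the normalized weights $c=(N/W)\tilde c$,
identity \eqref{eqn:trace} gives $\Oav_k\le2(W/N)^2\le(50\Sigma_k)^2$.

\subsection{Lower bound}

We claim that there are an integer $r$ with $1\le r\le k$ and sets $C_1,C_2,\dots$ of nonincreasing
sizes, at mutual distances at least $r$, such that
\begin{equation}\label{eqn:separated}
  r\sum_{a\ge2}\sqrt{|C_a|}\ge\frac{N\Lambda_k}{64}.
\end{equation}
Let $\ell=8^j$ attain the maximum in $\Lambda_k$. If $\ell=1$, take $r=1$ and the singletons. Otherwise
let $r=\ell/8$. Maximality gives $\phi(r)\le8\phi(\ell)$.

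Take a partition that attains $\phi(r)$. For $a=1,2,\dots$, let $C_a$ be a largest remaining cell. Let
$M_a$ be the union of all remaining cells at distance less than $r$ from $C_a$, including $C_a$, and
remove these cells. The sets $C_a$ are at mutual distances at least $r$. The sets $M_a$ partition $\cN$
and have diameters less than $5r\le\ell$. Every cell $C\subseteq M_a$ has $|C|\le|C_a|$, so
$|M_a|\le\sqrt{|C_a|}\sum_{C\subseteq M_a}\sqrt{|C|}$. Since $M_1$ contains a largest cell of the
partition, the Cauchy--Schwarz inequality gives
\[
  N\phi(\ell)\le\sum_{a\ge2}\sqrt{|M_a|}
  \le\Big(\sum_{a\ge2}\sqrt{|C_a|}\Big)^{1/2}\big(N\phi(r)\big)^{1/2}.
\]
Thus $\sum_{a\ge2}\sqrt{|C_a|}\ge N\phi(\ell)/8$, which proves \eqref{eqn:separated}.

For every $a$ such that $C_{2a}$ exists, choose $C_{2a-1}'\subseteq C_{2a-1}$ with $|C_{2a}|$ elements.
Put $\theta_a\eqdef\one_{C_{2a-1}'}-\one_{C_{2a}}$, and let $\cN'$ be the union of the supports of these
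vectors. With independent uniform signs $\tau_a$, define
\[
  \eta\eqdef\sigma\sum_a\tau_a\frac{\theta_a}{\norm{\theta_a}},\qquad
  h\eqdef\frac r2\sum_a\tau_a\theta_a.
\]
On $\cN'$ these satisfy the hypotheses of Lemma~\ref{lem:hard}. The vectors $\theta_a$ are orthogonal,
so $\E\,\eta\eta^T\preceq\sigma^2I$, and the resulting instance satisfies
Assumption~\ref{ass:incoherent}. As the sizes $|C_a|$ are nonincreasing,
\[
  \sum_{i\in\cN'}\eta_ih_i=\frac{\sigma r}2\sum_a\sqrt{2|C_{2a}|}
  \ge\frac{\sigma r}{2\sqrt2}\sum_{a\ge2}\sqrt{|C_a|}\ge\frac{\sigma N\Lambda_k}{128\sqrt2}.
\]
By Lemma~\ref{lem:hard}, every span method has error at least
$\sigma R\Lambda_k/(192\sqrt2\,k)\ge\sigma R\Lambda_k/(300k)$.
\qed

\section{Proof of Theorem~\ref{thm:placed}}\label{app:placed}

(i) Let $n\eqdef\lfloor N/(2V)\rfloor\ge N/(4V)$ and $w\eqdef\sigma\sqrt{(N-1)/(2n)}$. Take $\cK=\{0\}$,
$A_i=1$ and $b_i=0$, and let each $f_i$ be zero on its domain. In the first instance, $n$ suppliers have
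domain $[-w,0]$, $n$ consumers have domain $\{w\}$, and all other agents have domain $\{0\}$. In the
second instance the consumers also have domain $\{0\}$. Both instances are feasible, with $y^\star=0$ and
$\sum_i\norm{\xi_i}^2\le2nw^2=(N-1)\sigma^2$.

Run the algorithm on both instances with the same placement and the same randomness, and call the outputs
$x$ and $x'$. We may assume that they lie in the domains, since otherwise the error is infinite. Then
\[
  \err(x)+\err(x')=\frac{2R}N\sum_{\text{suppliers }i}\big[(w+x_i)-x_i'\big],
\]
and every term is nonnegative. A given supplier has a consumer within distance $k$ with probability at
most $n(V-1)/(N-1)\le1/2$. If it has none, then $x_i=x_i'$ and its term equals $w$. One of the two
expected errors is therefore at least
\[
  \frac{Rnw}{2N}=\frac{\sigma R}{2N}\sqrt{\frac{n(N-1)}2}\ge\frac{\sigma R}{8\sqrt V}.
\]

(ii) Let $C$ and $C'$ be disjoint sets of $\lfloor N/2\rfloor\ge N/3$ agents, and let $\tau$ be a uniform
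sign. Apply Lemma~\ref{lem:hard} on the complete graph with
\[
  \eta=\frac{\tau\sigma}{\sqrt2}(\one_C-\one_{C'}),\qquad h=\frac\tau2(\one_C-\one_{C'}).
\]
The resulting instance has $\sum_i\norm{\xi_i}^2\le N\sigma^2/2\le(N-1)\sigma^2$, and every span method
has error at least $\sqrt2\,\sigma R/(9k)\ge\sigma R/(7k)$. Under any placement on $\cG$, the agents
communicate over a subgraph of the complete graph, so the same bound applies.
\qed

\section{Proof of Theorem~\ref{thm:grid}}\label{app:grid}

With uniform weights, $D=2I$ and the eigenvalues of $L$ are
$\frac2\nu\sum_{l=1}^\nu(1-\cos(2\pi a_l/n))$ for $a\in\mathbf{Z}_n^\nu$. Take representatives with
$|a_l|\le n/2$ and group the nonzero $a$ by $q=\max_l|a_l|$. Then \eqref{eqn:trace} gives
\[
  \Oav_k\le\frac{C_\nu}{n^\nu}\sum_{q=1}^n\frac{q^{\nu-1}}{(q/n)^2+k^{-2}},
\]
where $C_\nu$ depends only on $\nu$. The right side is $O(k)$ for $\nu=1$, $O(\log k)$ for $\nu=2$, and
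$O(1)$ for $\nu\ge3$. The upper bounds follow from \eqref{eqn:upper}.

For $\nu\ge3$ the lower bound follows from Theorem~\ref{thm:optimal} and $\Lambda_k\ge1/2$. For $\nu=1$
and $\ell\le k/8$, a set of diameter less than $\ell$ has at most $2\ell\le N/2$ nodes. Hence
$\phi(\ell)\ge1/(2\sqrt{2\ell})$, and $\Lambda_k$ is at least a constant multiple of $\sqrt k$.

Let $\nu=2$. Since $\Lambda_k\ge1/2$, we may assume that $k$ exceeds a large absolute constant. We use the
following result of \cite{AKT}. There is a constant $\kappa>0$ such that, for all large $M$, if $M$ red and
$M$ blue points are drawn independently and uniformly from the unit square, then the shortest perfect
matching of red to blue points has expected total Euclidean length at least $\kappa\sqrt{M\log M}$.

Put $q\eqdef\lfloor k/2\rfloor$. The grid contains $\lfloor n/(3q)\rfloor^2\ge N/(36q^2)$ blocks of
$q\times q$ nodes at mutual distances at least $2q$. Let $\cN'$ be their union. View each block as a square
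of side $q$ with one unit cell per node. Independently in each block, draw $q^2$ red and $q^2$ blue uniform
points. Let $\Delta_i$ be the number of red points minus the number of blue points in the cell of $i$. Set
$\eta_i\eqdef\sigma\Delta_i/\sqrt2$ on $\cN'$ and $\eta_i\eqdef0$ elsewhere. Then $\E\eta=0$, and $\eta$ sums
to zero on each block. The counts are multinomial, so the covariance of $\eta$ on a block is
$\sigma^2(I-\one\one^T/q^2)$. Thus $\E\,\eta\eta^T\preceq\sigma^2I$.

Within a block, $\delta$ is the $\ell_1$ distance, which dominates the Euclidean distance. Moving all points
to the centers of their cells changes the Euclidean length of a matching by at most $\sqrt2\,q^2$. So the
minimum $\delta$-length $T$ of a matching of the moved points satisfies
\[
  \E T\ge\kappa q^2\sqrt{2\log q}-\sqrt2\,q^2\ge\kappa q^2\sqrt{\log q}
\]
for large $q$. By Kantorovich--Rubinstein duality, there is a function $h$ on the block, depending only on
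the counts, that is $1$-Lipschitz for $\delta$ and has $\sum_i\Delta_ih_i=T$. The block has diameter less
than $2q$, so after adding a constant we have $|h_i|\le q\le k$. Because the blocks are at least $2q$ apart,
these functions together are $1$-Lipschitz on $\cN'$. Summing over the blocks gives
\[
  \E\sum_{i\in\cN'}\eta_ih_i\ge\frac{\kappa\sigma N\sqrt{\log q}}{36\sqrt2}.
\]
Lemma~\ref{lem:hard} now gives an incoherent instance on which every span method has error at least a
constant multiple of $\sigma R\sqrt{\log k}/k$.
\qed

\end{document}
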